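\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\co}{\mathrm{co}}

\title{Entropic matroids over prime-power alphabets:\\ rigidity and enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matroid is \emph{$q$-entropic} if its rank function is the base-$q$ entropy function of random variables on $q$ symbols. For $2\le q\le5$ these matroids are known to be exactly the $\F_q$-representable ones, while for $q=9$ they are not. We prove two forms of the equivalence for every prime power $q$. Every $3$-connected $q$-entropic matroid with a $\PG(2,q)$-minor is $\F_q$-representable, and so are almost all simple $q$-entropic matroids of rank $r$, counted up to isomorphism, as $r\to\infty$. For every prime $p$, we also obtain representability for $3$-connected $p$-entropic matroids of superquadratic size or with sufficiently large circuits or cocircuits, and for almost all $p$-entropic matroids on $n$ elements that avoid one specified non-$\F_p$-representable minor. An application to almost affine codes is given.
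\end{abstract}

\section{Introduction}

A list of vectors determines a matroid, in which rank is dimension. A list of random variables on a common alphabet also determines one, provided that all its normalized joint entropies are integers. The second construction contains the first, because linear forms can be evaluated at a random point, and one would like to know how much more it contains. Abbe and Spirkl~\cite{as} showed through excluded minors that it contains nothing more for alphabets of size two or three, and they raised the same question for every prime. Later work has treated further alphabet sizes one at a time. Here we treat all prime-power sizes at once, and show that any exceptions are rare and have restricted structure. We first fix some terminology.

\subsection{Definitions}

We follow Oxley~\cite{oxley}, and write $A+e$ and $A-e$ for adding and removing an element. Connectivity is meant in the sense of Tutte. A matroid is \emph{cosimple} if it has no cocircuit of size at most two, and $\co(M)$ denotes the cosimplification of $M$. A $3$-connected matroid with at least four elements is simple and cosimple. The \emph{free extension} of a matroid adds an element that is spanned by exactly the spanning sets. The \emph{fundamental graph} of a basis $B$ joins each $e\notin B$ to the other elements of its fundamental circuit; it is connected if the matroid is.

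A matroid that is not $3$-connected is a direct sum or a $2$-sum of two matroids isomorphic to proper minors of it. Direct sums, $2$-sums and parallel connections preserve $\F_q$-representability.

\subsection{Entropic Matroids}

Let $S$ be a set of $q\ge2$ symbols. A matroid $M=(E,r)$ is \emph{$q$-entropic} if some random vector $x\in S^E$ satisfies $H(x_A)=r(A)$ for all $A\subseteq E$, with entropy in base $q$. A \emph{code for $M$} is a set $C\subseteq S^E$ whose projections satisfy $|C_A|=q^{r(A)}$ for all $A$. These are the almost affine codes of Reference~\cite{sa}. The distributions that represent $M$ are exactly the uniform distributions on its codes, and the following facts are standard~\cite{as,matus,sa}.
\begin{enumerate}
\item Let $x$ be a uniformly random word of $C$. If $A$ spans $e$, then $x_A$ determines $x_e$. Otherwise $x_e$ is uniform on $S$ and independent of $x_A$.
\item The projection $C\setminus e=C_{E-e}$ is a code for $M\setminus e$. If $e$ is not a loop and $s\in S$, then $C/(e=s)=\{x_{E-e}:x\in C,\ x_e=s\}$ is a code for $M/e$.
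\end{enumerate}
We call $C$ \emph{linear} if it becomes a subspace of $\F_q^E$ after the symbols of each coordinate are suitably relabeled. A matroid has a linear code if and only if it is $\F_q$-representable.

\subsection{Results}

Our first result says that one minor of rank three forces the whole distribution to be linear.

\begin{theorem}\label{thm:plane}
Let $q$ be a prime power and let $M$ be a $3$-connected matroid with a $\PG(2,q)$-minor. Then $M$ is $q$-entropic if and only if it is $\F_q$-representable. Moreover, every code for $M$ on $q$ symbols is linear.
\end{theorem}

For prime alphabets, the minor can be replaced by a numerical condition.

\begin{theorem}\label{thm:prime}
Let $q\ge2$ be either a prime or not a prime power. There is a constant $c=c(q)$ with the following property. Let $M$ be a $3$-connected $q$-entropic matroid of rank $r$ with $n\ge4$ elements, and suppose that at least one of the following holds:
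\begin{enumerate}
\item[(i)] $n>c\min(r,n-r)^2$;
\item[(ii)] every circuit has more than $cn^{3/4}\ln n$ elements;
\item[(iii)] every cocircuit has more than $cn^{3/4}\ln n$ elements.
\end{enumerate}
Then $q$ is prime, every code for $M$ is linear, and $M$ is $\F_q$-representable.
\end{theorem}

The next result assumes nothing about connectivity or minors. Put $P_r=(q^r-1)/(q-1)$.

\begin{theorem}\label{thm:rank}
Fix a prime power $q$. As $r\to\infty$, almost all simple $q$-entropic matroids of rank $r$, counted up to isomorphism, are $\F_q$-representable. More precisely, $2^{P_r-O(r^2)}$ of them are $\F_q$-representable and at most $2^{(1+o(1))P_{r-2}}$ are not. For $q=9$, the number that are not is $2^{(1+o(1))P_{r-2}}$.
\end{theorem}

Finally, we count by the number of elements. Take $k$ three-point lines through a common point, of total rank $k+1$, and let $\Lambda_k$ be the free extension of this matroid. If $p$ is prime and $k\ge p$, then $\Lambda_k$ is not $\F_p$-representable (Section~\ref{sec:size}), so excluding it removes no $\F_p$-representable matroid.

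\begin{theorem}\label{thm:size}
Fix a prime $p$ and an integer $k\ge p$. Among the $p$-entropic matroids on $\{1,\dots,n\}$ with no $\Lambda_k$-minor, the proportion that are not $\F_p$-representable is at most $p^{-n/4+o(n)}$.
\end{theorem}

Thus, where an excluded-minor proof of the exact equivalence must rule out every excluded minor, the asymptotic equivalence needs only one matroid to be ruled out. We have not been able to show for a general prime $p$ that some $\Lambda_k$ fails to be $p$-entropic, so this hypothesis remains in Theorem~\ref{thm:size}. We also do not decide whether every $p$-entropic matroid is representable.

\section{Further Related Literature}

Entropic matroids arise from ideal secret sharing in Reference~\cite{bd}. The cases $q=2,3$ go back to Beimel and Chor~\cite{bc}. Kalantari and Khazaei proved that $q$-entropic matroids are $\F_q$-representable for $q=4$~\cite{kk4} and $q=5$~\cite{kk5}. They report that Beimel, Ben-Efraim, Farr\`as and Moya obtained the case $q=4$ independently and showed that the $6$-entropic matroids are the regular ones. The proofs in References~\cite{kk4,kk5} use properties of Latin squares of the given order. In the other direction, the non-Pappus matroid is $9$-entropic and representable over no field~\cite{sa}. Theorems~\ref{thm:rank} and~\ref{thm:size} contrast with Nelson's theorem that almost all matroids are non-representable~\cite{nelson}.

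Theorem~\ref{thm:plane} builds on the theorem of Geelen and Whittle~\cite{gw} that a projective plane minor makes linear representations unique, and extends it to nonlinear representations. Related results derive representability from a modular plane~\cite{gk}, and linearity of certain additive MDS codes from linearity of their projections~\cite{ab}.

Several of our tools have earlier sources. Lemma~\ref{lem:plane} is a coordinatization in the manner of Mat\'u\v{s}~\cite{matus} and Mat\'u\v{s} and Ben-Efraim~\cite{mb}, and we claim no novelty for it. The parameter $z(C,e)$ of Section~\ref{sec:rank} is an analogue for codes of Duke's freedom of an element~\cite{duke}; bounding freedom by excluding uniform matroids and spikes is an idea from the study of linear representations, see Reference~\cite{gw2}. Lemma~\ref{lem:count}(i) adapts the orthogonality proof of Rao's bound for orthogonal arrays. The sampling in Section~\ref{sec:prime} and the count of graphs in Section~\ref{sec:size} are standard arguments for set systems with few traces; such arguments were applied to the girth of representable matroids in Reference~\cite{girth}.

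\section{Minors of Entropic Matroids}

We begin with two kinds of small minor, and then examine codes with a linear deletion or contraction.

\begin{lemma}\label{lem:uniform}
Neither $U_{2,q+2}$ nor $U_{q,q+2}$ is $q$-entropic.
\end{lemma}
\begin{proof}
The first statement is proved in Reference~\cite{as}, as is the case $q=3$ of the second. A code for $U_{q,q+2}$ would have $q^q$ words at pairwise distance at least three. The balls of radius one around them would be disjoint and have $q^2+q-1>q^2$ elements each, which is impossible in $S^{q+2}$.
\end{proof}

In particular, if $q$ is a prime power, then every $q$-entropic matroid of rank at most two is $\F_q$-representable.

\begin{lemma}\label{lem:plane}
Let $C$ be a code for $\PG(2,\ell)$ on $q$ symbols. Then $q$ is a power of $\ell$, and if $q=\ell$, then $C$ is linear.
\end{lemma}
\begin{proof}
Let $b_1,b_2,b_3$ be a basis of $\F_\ell^3$, and identify a word with its values $(x_1,x_2,x_3)$ on this basis. For $i\ne j$ and $\alpha\ne0$, each level set of the coordinate $b_i-\alpha b_j$ has the form $\{x_i=t(x_j)\}$ for a permutation $t$ of $S$. These $q$ permutations form a sharply transitive set $T_{ij}(\alpha)$. For distinct $i,j,k$, the points $b_i-\alpha b_j$ and $b_j-\beta b_k$ span $b_i-\alpha\beta b_k$. This gives one inclusion in
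\[
T_{ij}(\alpha)\,T_{jk}(\beta)=T_{ik}(\alpha\beta),
\]
and counting gives the other.

Relabel $x_1$ and $x_3$ so that $T_{12}(1)$ and $T_{23}(1)$ contain the identity. Then every $T_{ij}(1)$ does. Taking $\alpha=1$ or $\beta=1$ shows that $T_{ij}(\alpha)$ is a set $T(\alpha)$ independent of $i$ and $j$. Thus $T(\alpha)T(\beta)=T(\alpha\beta)$, and $T(1)$ is a regular permutation group. Give $S$ a group operation $+$, not yet known to be commutative, for which $T(1)$ consists of the maps $y\mapsto g+y$.

Let $\phi_\alpha$ be the member of $T(\alpha)$ that fixes $0$, and put $\phi_0=0$. Then $\phi_1$ is the identity, $\phi_\alpha\phi_\beta=\phi_{\alpha\beta}$, and $T(\alpha)$ consists of the maps $y\mapsto g+\phi_\alpha y$. Since $y\mapsto\phi_\alpha(g+y)$ is one of these maps, $\phi_\alpha$ is additive. The coordinate $b_i-\alpha b_j$ has the same level sets as $x_i-\phi_\alpha x_j$.

Now let $w=b_1-\alpha b_2-\beta b_3$ with $\alpha,\beta\ne0$. It is spanned by $\{b_1-\beta b_3,b_2\}$ and by $\{b_1-\alpha b_2,b_3\}$. Hence the words
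\[
(g,0,0),\qquad(g+\phi_\beta z,\,0,\,z),\qquad(g+\phi_\beta z+\phi_\alpha y,\,y,\,z)
\]
agree at $w$. By symmetry, $(g+\phi_\alpha y+\phi_\beta z,y,z)$ has the same value there. As $\{w,b_2,b_3\}$ spans $b_1$, the group is commutative. The point $w$ is also spanned by $b_1-(\alpha+\beta)b_2$ and $b_2-b_3$, so $(0,0,0)$ and $(\phi_{\alpha+\beta}y,y,y)$ agree at $w$. Comparing with the case $g=0$, $z=y$ above gives $\phi_{\alpha+\beta}=\phi_\alpha+\phi_\beta$.

Therefore $S$ is a vector space over $\F_\ell$. The coordinate $w$ is a function of $x_1-\phi_\alpha x_2-\phi_\beta x_3$, and this function is bijective because it takes $q$ values. Both claims follow.
\end{proof}

In the next two lemmas, $S=\F_q$, the set $C$ is a code for $M$, and $e$ is neither a loop nor a coloop. In particular, $x_e$ is a function on $C\setminus e$.

\begin{lemma}\label{lem:delete}
Suppose that $V=C\setminus e$ is a subspace. Call a linear form $\xi$ on $V$ \emph{admissible} if $\{(v,\xi(v)):v\in V\}$ is a code for $M$, and let $t$ be the number of admissible forms up to scalars. Then $t\ge1$, and if $t(t-1)<q$, then $C$ is linear.
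\end{lemma}
\begin{proof}
For $A\subseteq E-e$, let $V(A)=\{v\in V:v_A=0\}$. A form is admissible if and only if it vanishes on $V(A)$ for exactly those $A$ that span $e$. Fix a nontrivial additive character $\psi$ of $\F_q$, and let $g$ be the indicator function on $V$ of a level set of $x_e$.

Suppose that $\xi\ne0$ and $\sum_v g(v)\psi(\xi(v))\ne0$. If $A$ spans $e$, then $g$ is invariant under translation by $V(A)$. So $\psi\circ\xi$ is trivial on this subspace, and $\xi$ vanishes on it. If $A$ does not span $e$, then $g$ has mean $1/q$ on each coset of $V(A)$. So $\xi$ cannot vanish on $V(A)$, or the sum would be zero. Hence $\xi$ is admissible. Since $g$ is not constant, $t\ge1$.

Let $\xi_1,\dots,\xi_t$ represent the admissible forms, and let $a_i(v)\ge0$ be the mean of $g$ on the affine hyperplane $\{\xi_i=\xi_i(v)\}$. The Fourier expansion of $a_i$ consists of the terms of $g$ at the multiples of $\xi_i$, including the constant term $1/q$. Thus
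\[
a_1+\dots+a_t=g+\frac{t-1}{q}.
\]
Assume that $t(t-1)<q$. At a point $v$ with $g(v)=1$, some $i$ has $a_i(v)\ge1/t>(t-1)/q$. The identity then shows that $g$ is positive on all of $\{\xi_i=\xi_i(v)\}$. By counting, the level set equals this hyperplane. The $q$ level sets of $x_e$ are therefore disjoint affine hyperplanes. They are parallel, so $x_e$ is a relabeled linear form.
\end{proof}

\begin{lemma}\label{lem:contract}
Suppose that $C_0=C/(e=0)$ is a subspace. For every word $w$ of $C\setminus e$ outside $C_0$, the subspace
\[
L_w=\{(v+\lambda w,\lambda):v\in C_0,\ \lambda\in\F_q\}
\]
is a code for $M$.
\end{lemma}
\begin{proof}
Let $A\subseteq E-e$. The projection of $L_w$ to $A+e$ has dimension $r_{M/e}(A)+1=r(A+e)$. Its projection to $A$ has the same dimension if $w_A\notin(C_0)_A$, and one less otherwise. If $A$ spans $e$, then $w_A$ forces $x_e\ne0$, so $w_A\notin(C_0)_A$. If $A$ does not span $e$, then $w_A$ occurs with every value of $x_e$, so $w_A\in(C_0)_A$. In both cases the dimension is $r(A)$.
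\end{proof}

\section{The Case of a Projective Plane Minor}

In this section we prove Theorem~\ref{thm:plane}. We use the following two results, the first of which is a case of the Splitter Theorem.

\begin{theorem}[Seymour~\cite{seymour}]\label{thm:splitter}
If $M$ is $3$-connected and has a proper minor isomorphic to $\PG(2,q)$, then for some element $e$, one of $M\setminus e$ and $M/e$ is $3$-connected and has a $\PG(2,q)$-minor.
\end{theorem}

\begin{theorem}[Geelen and Whittle~\cite{gw}]\label{thm:gw}
A $3$-connected $\F_q$-representable matroid $M$ with a $\PG(2,q)$-minor is uniquely representable. That is, if subspaces $L,L'\subseteq\F_q^E$ are codes for $M$, then $L'=\Delta\theta(L)$ for an invertible diagonal matrix $\Delta$ and a field automorphism $\theta$.
\end{theorem}

We also need an elementary observation.

\begin{lemma}\label{lem:scalar}
If a subspace $L$ is a code for a connected matroid and $\Delta L=L$ for a diagonal matrix $\Delta$, then $\Delta$ is scalar.
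\end{lemma}
\begin{proof}
The words supported within a cocircuit form a line, which $\Delta$ preserves. So the diagonal of $\Delta$ is constant on each cocircuit. Any two elements lie in a common cocircuit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
We show by induction on $|E|$ that every code $C$ for $M$ is linear. Lemma~\ref{lem:plane} covers $M\cong\PG(2,q)$. Otherwise, take $e$ from Theorem~\ref{thm:splitter}.

We first show that $C\setminus e$ is linear. In the deletion case this is the induction hypothesis. In the contraction case we may assume by induction that $C_0=C/(e=0)$ is a subspace. Let $w,w'$ be words of $C\setminus e$ outside $C_0$. Lemma~\ref{lem:contract} and Theorem~\ref{thm:gw} give $L_{w'}=\Delta\theta(L_w)$. Restricting to $x_e=0$ gives $C_0=\Delta\theta(C_0)$.

This equation is inherited when we set coordinates to zero and project, and $M/e$ has a $U_{2,q+1}$-minor. Hence $\theta$ fixes the cross-ratio of any four points of the projective line over $\F_q$, so $\theta$ is the identity. By Lemma~\ref{lem:scalar}, $\Delta$ is scalar on $E-e$, and therefore $w'\in C_0+\F_qw$. Thus $C\setminus e\subseteq C_0+\F_qw$, and equality holds by counting.

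We may now assume that $V=C\setminus e$ is a subspace. By Lemma~\ref{lem:delete} there is an admissible form; let $L$ be its graph. By Theorem~\ref{thm:gw}, the graph of every admissible form can be written as $\Delta\theta(L)$. Two graphs with the same $\theta$ differ by a diagonal matrix that preserves $V$. Since $M\setminus e$ is connected, Lemma~\ref{lem:scalar} shows that the two forms are proportional. So $t\le m$, where $m$ is the degree of $\F_q$ over its prime field. As $m(m-1)<2^m\le q$, Lemma~\ref{lem:delete} shows that $C$ is linear.
\end{proof}

\section{The Case of Prime Alphabets}\label{sec:prime}

For a prime power $q$, let $\N_q$ be the class of $q$-entropic matroids with no $\PG(2,q)$-minor. For other $q$, let it be the class of all $q$-entropic matroids. We bound the density of this class with the Growth Rate Theorem, in the following form.

\begin{theorem}[Geelen, Kung and Whittle~\cite{gkw}]\label{thm:growth}
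Let a minor-closed class of matroids omit some $U_{2,m}$. Then either its simple rank-$r$ members have $O(r^2)$ elements, or for some prime power $\ell$ it contains all $\F_\ell$-representable matroids and its simple rank-$r$ members have $O(\ell^r)$ elements.
\end{theorem}

\begin{lemma}\label{lem:sparse}
There is $c_0=c_0(q)$ such that every simple rank-$r$ matroid $N$ with $N\in\N_q$ or $N^*\in\N_q$ has at most $c_0q^{r/2}$ elements. If $q$ is prime or is not a prime power, then $N$ has at most $c_0r^2$ elements.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:uniform}, Theorem~\ref{thm:growth} applies to $\N_q$ and to its dual class. If either contains all $\F_\ell$-representable matroids, then $\PG(2,\ell)\in\N_q$. By Lemma~\ref{lem:plane} and the definition of $\N_q$, this requires $q=\ell^m$ with $m\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prime}]
By Theorem~\ref{thm:plane}, it suffices to show that (i)--(iii) all fail when $M\in\N_q$ and $c$ is large. Let $N$ be $M$ or $M^*$, and now write $r$ for the rank of $N$. Lemma~\ref{lem:sparse} gives $n\le c_0\min(r,n-r)^2$, so (i) fails.

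Let $g$ be the smallest size of a circuit of $N$, so that $3\le g\le r+1$. Fix a basis $B$ and put $m=\lceil 2r\ln n/(g-2)\rceil$. Let $X_1$ and $X_2$ each consist of $m$ independent uniform samples from $B$, and put $X=X_1\cup X_2$.

Consider distinct $e,f\notin B$. Except with probability at most $n^{-2}$, the set $X_1$ contains an element $b$ of the fundamental circuit of $e$. The fundamental circuit of $f$ with respect to $B-b+e$ has at least $g-2$ elements in $B-b$. Except with probability at most $n^{-2}$, the set $X_2$ contains one of them, say $b'$. Then $B-b-b'+e+f$ is a basis, so $\{e,f\}$ is independent in $N/(B\setminus X)$.

By the union bound, some $X$ works for all pairs $e,f$. This gives a simple minor with $n-r$ elements and rank at most $2m$, and hence
\[
\sqrt{n/c_0}\le n-r\le 4c_0m^2\le 64c_0\Bigl(\frac{n\ln n}{g-2}\Bigr)^2 .
\]
Thus $g=O(n^{3/4}\ln n)$, so (ii) and (iii) fail.
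\end{proof}

\section{Counting Entropic Matroids by Rank}\label{sec:rank}

A code of rank $r$ can have a number of one-coordinate extensions that is doubly exponential in $r$. To prove Theorem~\ref{thm:rank}, we show that the coordinates can be ordered so that most steps offer far fewer choices. Implicit constants depend on $q$.

Let $C$ be a code for $M$, and suppose that $e$ is not a coloop. Join two words of $C\setminus e$ if they agree on some $A\subseteq E-e$ that spans $e$. Call the components of this graph the \emph{$e$-classes}, and let $z(C,e)$ be their number. The classes depend only on $M$ and $C\setminus e$, and $x_e$ is constant on each of them.

\begin{lemma}\label{lem:count}
Let $D$ be a code on $E-e$ and let $K\subseteq E-e$. Consider the codes $C$ with $C\setminus e=D$ in whose matroid $K+e$ is a circuit.
\begin{enumerate}
\item[(i)] They have at most $(q-1)^{|K|}$ different matroids.
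\item[(ii)] At most $q^{z(C,e)}$ of them have the same matroid as a given one, $C$.
\item[(iii)] There are at most $q^{(q-1)^{|K|}}$ of them in all.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (ii) follows from the remarks above, and the case $K=\emptyset$ is trivial. Otherwise $x_e$ is a function of $x_K\in S^K$ that is bijective in each variable. Fix $s\in S$. Such a function is determined by its restriction to $(S-s)^K$, by induction on the number of arguments equal to $s$. This proves (iii).

For (i), put $g_C=\mathbf 1[x_e=s]-1/q$. This is a nonzero function on $S^K$ that sums to zero along every axis-parallel line. The functions with all these sums zero form a space of dimension $(q-1)^{|K|}$. If $C$ and $C'$ have different matroids, then some $A\subseteq E-e$ spans $e$ in just one of them, say that of $C$. For a uniform word of $D$, the value of $g_C$ is determined by $x_A$, while $g_{C'}$ has conditional mean zero given $x_A$. So $g_C$ and $g_{C'}$ are orthogonal, and (i) follows.
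\end{proof}

Write $a\preceq e$ if every subset of $E-e$ that spans $e$ also spans $a$. Equivalently, every cyclic flat containing $e$ contains $a$. This is a preorder. If $a\preceq e\preceq a$, then exchanging $a$ and $e$ fixes every cyclic flat, and so is an automorphism of $M$.

\begin{lemma}\label{lem:monotone}
Suppose that $e$ is not a coloop and $a\not\preceq e$. Let $C'$ be $C\setminus a$ or $C/(a=s)$. Then $e$ is not a coloop in the matroid of $C'$, and $z(C',e)\ge z(C,e)$.
\end{lemma}
\begin{proof}
Choose $A\subseteq E-e$ that spans $e$ but not $a$. Then $a$ is not a loop, $a\notin A$, and $A$ spans $e$ in both minors. The $e$-class of a word of $C\setminus e$ is a function $\zeta(x_A)$. Since $x_a$ is independent of $x_A$, we have $C'_A=C_A$, so $\zeta(x_A)$ takes all its values on $C'$.

Suppose that two words of $C'\setminus e$ agree on a set $A'$ that spans $e$ in the minor. Their lifts to $C\setminus e$ agree on $A'$ in the deletion case and on $A'+a$ in the contraction case, and this set spans $e$ in $M$. Hence $\zeta(x_A)$ is constant on each $e$-class of $C'$.
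\end{proof}

\begin{lemma}\label{lem:cosimple}
If $C$ is a code for a nonempty cosimple matroid $M$, then $z(C,e)\le q^{q-1}$ for some element $e$.
\end{lemma}
\begin{proof}
We use induction on $|E|$. A loop has only one class, so assume that there are no loops, and let $a$ be maximal under $\preceq$. If $a\not\preceq e$ for all $e\ne a$, apply the induction hypothesis to the nonempty cosimple matroid $M/a$ and use Lemma~\ref{lem:monotone}.

Otherwise there is $e\ne a$ with $a\preceq e\preceq a$. As $M$ is cosimple, some basis avoids both elements. Let $K+e$ be the fundamental circuit of $e$; by symmetry, $K+a$ is a circuit as well. The restriction to $K+a+e$ has corank two and no coloops, so its circuits are the complements of its series classes. Two of these classes are $\{a\}$ and $\{e\}$. The others, $T_1,\dots,T_m$, partition $K$, and $m\le q-1$ by Lemma~\ref{lem:uniform}.

Fix $s\in S$ and $t_i\in T_i$. The set $A_i=(K\setminus T_i)+a$ spans $e$, and $K-t_i+a$ is independent. So any word agrees on $A_i$ with a word that equals $s$ throughout $T_i-t_i$, and the two lie in the same $e$-class. Applying this for $i=1,\dots,m$ in turn, we find in every class a word that equals $s$ on $K\setminus\{t_1,\dots,t_m\}$. Since $x_K$ determines the class, there are at most $q^m$ classes.
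\end{proof}

\begin{lemma}\label{lem:total}
For $n,r\ge1$, there are at most $2^{O(rn+r(q-1)^r)}$ isomorphism classes of $q$-entropic matroids with at most $n$ elements and rank at most $r$.
\end{lemma}
\begin{proof}
Take a code and delete its coordinates one at a time. Delete a coloop if there is one, otherwise an element of a two-element cocircuit if there is one, and otherwise an element given by Lemma~\ref{lem:cosimple}. A step of the second kind is followed by a step of the first kind, which lowers the rank. So there are at most $r$ steps of the second kind.

Now number the elements in reverse order of deletion and rebuild the code. At each step, fix a basis of the current matroid and specify the kind of step. A coloop can be added in one way. By Lemma~\ref{lem:count}, summed over the subsets $K$ of the basis, a step of the second kind has at most $2^rq^{(q-1)^r}$ outcomes, and a step of the third kind has at most $q^r\cdot q^{q^{q-1}}$. Multiplying gives the bound.
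\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
We first count the representable matroids, of which there are at most $2^{P_r}$. In $\PG(r-1,q)$, fix a plane and a spanning copy of $M(K_{r+1})$. There are $2^{P_r-O(r^2)}$ point sets containing both. Each is $3$-connected, being simple with a spanning $3$-connected restriction. By Theorem~\ref{thm:gw}, two of them are isomorphic only if a semilinear map takes one to the other. There are $2^{O(r^2)}$ such maps, so we obtain $2^{P_r-O(r^2)}$ isomorphism classes.

Next we decompose a simple $q$-entropic matroid $M$ of rank $r$. If it is disconnected, split it as a direct sum. If it is connected but not $3$-connected, write it as a $2$-sum of connected matroids whose ranks are at least two and add up to $r+1$. Both are simple, except that on one side the basepoint may be parallel to another element. In that case $M$ is a parallel connection of the two simplifications. Repeating, we obtain at most $r$ simple $3$-connected $q$-entropic pieces, whose ranks $r_i\ge1$ satisfy $\sum_i(r_i-1)\le r-1$.

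Suppose that $M$ is not $\F_q$-representable. Then some piece is not, and it has rank at least three. So the representable pieces have $\sum(r_i-1)\le r-3$. The function $x\mapsto P_{x+1}-1=q+\dots+q^x$ is superadditive, so these pieces have $\sum P_{r_i}\le P_{r-2}+r$. Given their ranks, they can be chosen in at most $2^{P_{r-2}+r}$ ways.

The other pieces lie in $\N_q$ by Theorem~\ref{thm:plane}, and have at most $c_0q^{r/2}$ elements by Lemma~\ref{lem:sparse}. By Lemma~\ref{lem:total}, the number of choices for all of them together is
\[
2^{O(r^2q^{r/2}+r^2(q-1)^r)}=2^{o(q^r)}.
\]
Each piece has $O(q^r)$ elements, so the ranks, operations and basepoints can be chosen in $2^{O(r^2)}$ ways. The product is $2^{(1+o(1))P_{r-2}}$. Since $P_{r-2}<P_r/q^2$, this is a vanishing proportion of the total.

Finally, let $q=9$. Take the parallel connection of the non-Pappus matroid with any simple $\F_9$-representable matroid of rank $r-2$. The result is simple, has rank $r$ and is not representable. It has a code, consisting of the pairs of words of the two codes that agree at the basepoint. The representable part is recovered by deleting eight elements, so each isomorphism class arises at most $2^{O(r)}$ times. This gives $2^{P_{r-2}-O(r^2)}$ classes.
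\end{proof}

\section{Counting by Size for General Primes $p$}\label{sec:size}

In this section we prove Theorem~\ref{thm:size}. Fix a prime $q=p$ and $k\ge p$; constants may depend on both.

We first check that $\Lambda_k$ is not $\F_p$-representable. A representation could be scaled so that the lines are $\{u,b_i,b_i-u\}$ and the free element is $\gamma u+\sum_i\alpha_ib_i$, with all $\alpha_i\ne0$. By the Cauchy--Davenport theorem, $\gamma+\sum_{i\in I}\alpha_i=0$ for some $I$. The free element then lies in the hyperplane spanned by the $b_i-u$ with $i\in I$ and the $b_i$ with $i\notin I$, a contradiction.

Excluding $\Lambda_k$ lets us avoid the expensive steps in the proof of Lemma~\ref{lem:total}.

\begin{lemma}\label{lem:free}
Let $C$ be a code for a matroid $M$ with no $\Lambda_k$-minor. If $e$ is not a coloop and $M\setminus e$ is connected, then $z(C,e)=O(1)$.
\end{lemma}
\begin{proof}
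By a theorem of Tutte (see Reference~\cite{oxley}), any element of a connected matroid can be either deleted or contracted so that the result is connected. By Lemma~\ref{lem:monotone}, we may therefore remove elements until $a\preceq e$ for every $a$. Then $M$ is the free extension of the connected matroid $N=M\setminus e$. Since $z(C,e)\le|C|$, it suffices to bound the rank of $N$.

The free extension of any minor of $N$ is a minor of $M$. So by Lemma~\ref{lem:uniform}, the circuits of $N$ and of its minors have at most $p$ elements. Let $G$ be the fundamental graph of a basis $B$ of $N$. Each induced subgraph of $G$ is a fundamental graph of a minor of $N$. Vertices outside $B$ have degree less than $p$. An induced path $b_0y_1b_1\dots y_mb_m$ with $b_i\in B$ gives a minor in which $\{b_0,y_1,\dots,y_m,b_m\}$ is a circuit, so induced paths have bounded length.

Choose a minimal set $Y$ such that $G'=G[B\cup Y]$ is connected. This graph has bounded diameter. If $B$ is large, then $G'$ has a vertex $b$ of degree at least $k$, and $b\in B$ because $k\ge p$. Let $y_1,\dots,y_k$ be neighbors of $b$. By minimality, $G'-y_i$ is disconnected, so $y_i$ has a neighbor $b_i$ in a component not containing $b$. This $b_i$ is not adjacent to $y_j$ for $j\ne i$. The vertices $b,b_i,y_i$ therefore give a minor of rank $k+1$ consisting of $k$ three-point lines through $b$. So $M$ has a $\Lambda_k$-minor, a contradiction.
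\end{proof}

\begin{theorem}[Cunningham~\cite{cunningham}, Seymour~\cite{seymour}]\label{thm:chain}
Every nonempty $3$-connected matroid $M$ has an element $e$ such that $\co(M\setminus e)$ is $3$-connected.
\end{theorem}

\begin{lemma}\label{lem:three}
At most $(p-1)^{n^2/4}2^{o(n^2)}$ matroids on $\{1,\dots,n\}$ are $3$-connected, lie in $\N_p$ and have no $\Lambda_k$-minor.
\end{lemma}
\begin{proof}
Take a code for such a matroid $M$, and reduce it in rounds. While the current $3$-connected matroid $N$ has corank at least three, delete an element $e$ given by Theorem~\ref{thm:chain}. Then, for each nontrivial series class $T$ of $N\setminus e$ in turn, choose $t\in T$ and contract $T-t$, setting these coordinates to a fixed symbol. The set $T+e$ has rank two in the simple matroid $N^*$, so $|T|\le p$ by Lemma~\ref{lem:uniform}. By the same lemma, the process ends with at most $p+1$ elements.

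Let $B$ consist of the contracted elements and a basis of the final matroid. It is a basis of $M$. The sequence of operations, the set $B$ and the final code can be specified in $2^{O(n\log n)}$ ways.

We next specify the fundamental graph of $B$. Split $B$ into at most $\lceil n/d\rceil$ blocks of size at most $d=\lfloor\log_2n\rfloor$. Elements with different nonempty neighborhoods in a block $X$ are nonparallel nonloops of $M/(B\setminus X)$. By Lemma~\ref{lem:sparse}, at most $c_0d^2+1$ neighborhoods occur in each block. Choosing these neighborhoods and then assigning one to each element, we obtain at most
\[
\bigl(2^{2^d}(c_0d^2+1)^n\bigr)^{\lceil n/d\rceil}=2^{o(n^2)}
\]
graphs. The graph determines the fundamental circuits at every stage of the reduction.

Now rebuild the code. When we restore a deleted element $e$, its fundamental circuit is known and $N\setminus e$ is connected. By Lemmas~\ref{lem:count} and~\ref{lem:free}, there are $O((p-1)^{|B|})$ choices.

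Suppose instead that we restore $T-t$, passing from a code $C_0$ for $N_0=N_1/(T-t)$ to a code $C_1$ for $N_1$. Each assignment of symbols to $T-t$ cuts out of $C_1$ a code for $N_0$. The elements of $T-t$ are coloops of $N_1\setminus t$, so deleting $t$ from any of these codes gives $C_0\setminus t$. The matroid $\co(N\setminus e)$ is $3$-connected of corank at least two, so $t$ is not a coloop and deleting it leaves a connected matroid with at least two elements. Its series extension $N_0\setminus t$ is connected too. By Lemmas~\ref{lem:count}(ii) and~\ref{lem:free}, each of the at most $p^{p-1}$ assignments allows $O(1)$ codes. Hence there are $O(1)$ choices for $C_1$.

At most $n-|B|$ elements were deleted, and $|B|(n-|B|)\le n^2/4$. Multiplying the numbers of choices proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
We start with a lower bound for the representable matroids. Let $r=\lfloor n/2\rfloor$ and consider the matrices $[\,I_r\mid\mathbf 1\mid A\,]$ with $A\in\F_p^{r\times(n-r-1)}$. For almost all $A$, every three rows of $A$ contain all $p^3$ column patterns. For such $A$, contracting all but three unit vectors gives a matroid that simplifies to $\PG(2,p)$, with the three unit vectors and $\mathbf 1$ as a frame. Only the identity collineation of $\PG(2,p)$ fixes a frame pointwise. So the matroid determines each column of $A$ up to a scalar on every three rows, and hence up to a scalar overall. The number of $\F_p$-representable matroids is therefore at least
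\begin{equation}\label{eq:lower}
(1-o(1))\,p^{(r-1)(n-r-1)}\ge(1-o(1))\,p^{n^2/4-n}.
\end{equation}
All of them are $p$-entropic and have no $\Lambda_k$-minor.

The space $\F_p^s$ has $O(p^{s^2/4})$ subspaces. By Theorem~\ref{thm:plane} and Lemma~\ref{lem:three}, our class thus has $O(p^{s^2/4})$ members on a given $s$-element set that are $3$-connected.

Decompose an arbitrary member on $\{1,\dots,n\}$ into $3$-connected pieces by direct sums and $2$-sums, giving new labels to the basepoints. Suppose that a largest piece has $n-j$ elements. Attach the other pieces to it one at a time. A piece of size $n_i$ increases the number of elements by $m_i\in\{n_i,n_i-2\}$, where $m_i\ge1$ and $\sum m_i=j$. So there are at most $j$ other pieces, their total size is at most $3j$, and
\[
\sum n_i^2\le j\min(j,n-j)+8j.
\]
Their ground sets determine that of the largest piece, and can be chosen in $n^{O(j)}$ ways. For $j\ge1$, the number of matroids that arise is therefore at most
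\[
n^{O(j)}\,p^{((n-j)^2+j\min(j,n-j))/4}=n^{O(j)}\,p^{\,n^2/4-\max(j(n-j)/2,\;jn/4)}.
\]
Use the first term of the maximum for $j=3,4$ and the second for $j\ge5$. The sum over $j\ge3$ is then at most $p^{n^2/4-5n/4+o(n)}$.

If $j\le2$, the other pieces have at most four elements. Each is regular or has rank two, and so is $\F_p$-representable. If the whole matroid is not, then neither is the largest piece. By Theorem~\ref{thm:plane} and Lemma~\ref{lem:three}, this leaves at most $(p-1)^{n^2/4}2^{o(n^2)}$ matroids. Comparing both bounds with~\eqref{eq:lower} completes the proof.
\end{proof}

\section{Application: Almost Affine Codes}

The minimum distance of an almost affine code is the smallest size of a cocircuit of its matroid~\cite{sa}. Fix $\delta>0$ and an alphabet, and consider almost affine codes of large length $n$, with a $3$-connected matroid and minimum distance at least $\delta n$. By Theorem~\ref{thm:prime}, all such codes are linear if the alphabet size is prime, and none exists if it is not a prime power.

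Some condition of this kind is needed for the code itself to be linear. Let $p\ge7$ be prime. By the pigeonhole principle, there are distinct $\alpha,\beta\in\F_p\setminus\{0,1\}$ such that $\alpha\beta$ and $(\alpha-1)(\beta-1)$ are squares. Put $\phi(x)=\alpha x$ for squares $x$ and $\phi(x)=\beta x$ otherwise. This is a classical quadratic orthomorphism: $\phi$ and $\phi-\mathrm{id}$ are permutations, and $\phi$ is not affine. For $r\ge3$ and uniform $x\in\F_p^r$, take the coordinates $x_i$, the differences $x_i-x_j$ for $i<j$, and $y=x_1-\phi(x_2)$.

Fixing any set of coordinates other than $y$ leaves $(x_1,x_2)$ uniform on a point, on the whole plane, or on a line along which $x_1$, $x_2$ or $x_1-x_2$ is constant. So $y$ is determined in the first case and uniform in the others. We obtain a code for a $3$-connected extension of $M(K_{r+1})$ with $\binom{r+1}{2}+1$ elements. Any relabeling that makes the triple $x_1,x_2,x_1-x_2$ linear is affine on $x_1$ and $x_2$, so the code is not linear. Thus, as far as linearity of the code is concerned, the exponent $2$ in Theorem~\ref{thm:prime}(i) is best possible for every prime $p\ge7$.

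\end{document}
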